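# A Short Convergence Proof for Kashin Decomposition with Alternating Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherniuk, Rudikov, Kashin and Oseledets quantize language models with a greedy Kashin decomposition that updates its two factors in a fixed order. We prove their convergence theorem in a few lines, without case distinctions, by estimating the length of the path traced by the residual. The same argument improves both conclusions. If $\alpha\leqslant 1$ is the constant in the underlying $\ell_1$–$\ell_2$ inequality, each block multiplies the squared residual by at most $1-\alpha/4$, in place of $1-\alpha^2/36$. The $\ell_\infty$ bound falls from $144/(\alpha^2\sqrt N)$ to $8/\sqrt{\alpha N}$, which is optimal up to the factor $8$. As a separate supplement, we prove the $\ell_1$–$\ell_2$ inequality for random signs, which the original analysis takes as given.

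## 1 Introduction

A weight vector is easiest to store in a few bits when none of its coordinates is unusually large. A *Kashin decomposition* removes large coordinates by writing $x\approx u+v$, where $u$ and $Pv$ have small infinity norms and $P$ is a fixed orthogonal matrix. Merkulov et al. [1] applied this idea to language models. Cherniuk et al. [2] then introduced a greedy algorithm that updates $u$ twice, updates $v$ twice, and repeats. Their main theorem states that the residual decays geometrically and that both factors stay small.

Their proof has three costs. First, it divides the analysis of a block into three cases. Second, the hardest case compares the algorithm with a hypothetical greedy step, and this comparison squares the small parameter $\alpha$. Third, the infinity norms need a further estimate of the individual coefficients, which is then summed as a geometric series. One inequality for the total length of a block replaces all three.

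**Contributions.**

- **A proof without cases (Section 4.3, Appendices A and B).** We use only the triangle inequality, Pythagoras' theorem and the Cauchy–Schwarz inequality.
- **Stronger bounds under the same hypothesis (Section 4.3).** The rate becomes linear in $\alpha$, and the $\ell_\infty$ bound has the best possible order.
- **No external input (Section 4.4, Appendix C).** We also verify the hypothesis directly for most sign sets. No proof in this paper relies on a cited result.

## 2 Related Work

Decompositions with small coefficients originate in Kashin's work on widths [3]. Lyubarskii and Vershynin [4] compute them by repeated truncation, and Kashin and Romskii [5] give an algorithm for the two-vector form. Kashin, Oseledets and Rudikov [6] use a fast sign-randomized transform and choose the better factor at every greedy step. A recent application to KV caches [7] estimates the greedy contraction in expectation. For the worst-case behavior of the fixed schedule, the only earlier proof we know is that of [2].

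Our two main devices are familiar elsewhere. Bounding the best available step by the movement during a whole sweep is standard for cyclic projections; see Borodin and Kopecká [8, proof of Theorem 4]. Turning a decrease of energy into a telescoping bound on path length is Łojasiewicz's argument, used for discrete descent methods in [9]. Pythagoras' theorem and the triangle inequality also appear in [2], where the latter is applied to a different quantity.

The $\ell_1$–$\ell_2$ inequality used in [2, 6] comes from the majorizing-measure estimates of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [10]. Burstein, Iosevich and Krause [11] sharpened those estimates using their method of entropic descent [12]. Our Proposition 2 has the same order as their bound. The entropy potential and the counting of correction sequences in Appendix C are due to them as well. We run the descent as greedy coordinate ascent, as in maximum-entropy estimation [13], and finish with a direct union bound in place of their thresholds and symmetrization.

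## 3 Problem Setting

Let $N\geqslant3$, and let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $\mathbb R^N$ with $\|\phi_j\|_\infty\leqslant K/\sqrt N$. For the Discrete Cosine Transform (DCT) one can take $K=\sqrt2$. A sign set $\mathcal E=\{\varepsilon_j\}_{j=1}^N$ defines the symmetric orthogonal operator
$$U_{\mathcal E,\Phi}\,z=\sum_{j=1}^N\varepsilon_j\langle z,\phi_j\rangle\phi_j .$$

For an orthogonal matrix $P$ and a number $\alpha>0$, consider the condition
$$\max\big(\|z\|_1,\|Pz\|_1\big)\geqslant\sqrt{\alpha N}\,\|z\|_2\qquad\text{for all }z\in\mathbb R^N. \tag{1}$$
It forces $\alpha\leqslant1$, because $\|\cdot\|_1\leqslant\sqrt N\|\cdot\|_2$. The standing hypothesis of [2], numbered (3) there, is condition (1) for $P=U_{\mathcal E,\Phi}$ and
$$\alpha=\alpha(N)=\frac1{2c_3^2K^2\log N\,(\log\log N)^6},$$
where $c_3$ is an absolute constant. The result to be proved concerns Algorithm 1 below.

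**Theorem 1** ([2, Theorem 2]). *Suppose that $P=U_{\mathcal E,\Phi}$ satisfies (1) with $\alpha=\alpha(N)$. Put $\beta(N)=\alpha^2(N)/36$ and $c_4=576c_3^4$. If $\|x\|_2\leqslant1$, then after $k$ blocks*
$$
\begin{aligned}
\|x-u_k-v_k\|_2&\leqslant\big(1-\beta(N)\big)^{k/2},\\
\max\big(\|u_k\|_\infty,\|Pv_k\|_\infty\big)&\leqslant\frac4{\beta(N)\sqrt N}=\frac{c_4K^4(\log N)^2(\log\log N)^{12}}{\sqrt N}.
\end{aligned}\tag{2}
$$

## 4 The Path Length of the Alternating Greedy Algorithm

### 4.1 Background

The greedy step selects a vertex $\operatorname{sign}(z)\in\{-1,1\}^N$ of the cube, with either sign allowed at a zero coordinate. The orthogonal projection of $z$ onto the line through this vertex is
$$g(z)=\frac{\|z\|_1}{N}\operatorname{sign}(z).$$
By this formula and Pythagoras' theorem,
$$\|g(z)\|_2=\frac{\|z\|_1}{\sqrt N}=\sqrt N\,\|g(z)\|_\infty,\qquad \|g(z)\|_2^2=\|z\|_2^2-\|z-g(z)\|_2^2. \tag{3}$$

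### 4.2 Algorithm

We state the algorithm for any orthogonal $P$. For $P=U_{\mathcal E,\Phi}$ it is Algorithm 1 of [2], which stores $\hat v=Pv$ in place of $v$.

> **Algorithm 1.** Start from $u=v=0$ and $\rho=x$. Each block consists of four steps.
>
> - Steps 1 and 2: set $\Delta\gets g(\rho)$, then $u\gets u+\Delta$ and $\rho\gets\rho-\Delta$.
> - Steps 3 and 4: set $\Delta\gets P^\top g(P\rho)$, then $v\gets v+\Delta$ and $\rho\gets\rho-\Delta$.

Write $u_t$, $v_t$ and $r_t=x-u_t-v_t$ for the values of $u$, $v$ and $\rho$ after $t$ blocks. The *length* of a step is $\|\Delta\|_2$. Let $s_t$ be the total length of the four steps leading from $r_t$ to $r_{t+1}$.

### 4.3 Convergence Analysis

Proposition 1 bounds the length of a block from both sides. Both parts of Theorem 2 follow from it.

**Proposition 1.** *If an orthogonal matrix $P$ satisfies (1), then for every $t\geqslant0$*
$$\alpha\|r_t\|_2^2\;\leqslant\;s_t^2\;\leqslant\;4\big(\|r_t\|_2^2-\|r_{t+1}\|_2^2\big). \tag{4}$$

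**Theorem 2.** *If an orthogonal matrix $P$ satisfies (1) and $\|x\|_2\leqslant1$, then for every $k\geqslant0$*
$$\|x-u_k-v_k\|_2\leqslant\Big(1-\frac\alpha4\Big)^{k/2},\qquad \|u_k\|_\infty+\|Pv_k\|_\infty\leqslant\frac8{\sqrt{\alpha N}}. \tag{5}$$

Theorem 2 contains Theorem 1 with its exact constants. Indeed, $\alpha\leqslant1$ gives $\alpha/4\geqslant\alpha^2/36=\beta$ and $8/\sqrt\alpha\leqslant144/\alpha^2=4/\beta$.

**Proof sketch.** Both $\|r_t\|_1$ and $\|Pr_t\|_1$ are at most $\sqrt N s_t$, so (1) bounds $s_t$ from below. Pythagoras' theorem bounds it from above. Comparing the two bounds gives the contraction, and dividing one by the square root of the other gives a telescoping bound on $\sum_t s_t$. Appendices A and B contain the complete proofs.

The gain over [2] comes from where the triangle inequality is applied. There it is applied to the approximation error, which a good step lowers by a fraction of order $\alpha$. Here it is applied to $\|Pr_t\|_1/\sqrt N$, the length of that step, which is a fraction of order $\sqrt\alpha$ of the residual norm. Table 1 compares the resulting guarantees.

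*Table 1: Guarantees under (1) for $\|x\|_2\leqslant1$.*

| Analysis | Factor on the squared residual | Bound on $\sqrt N\max(\Vert u_k\Vert_\infty,\Vert Pv_k\Vert_\infty)$ |
|---|---|---|
| Adaptive order [6], as reported in [2] | $1-\alpha$ per step | $2/\alpha$ |
| Fixed order [2] | $1-\alpha^2/36$ per block | $144/\alpha^2$ |
| Fixed order, Theorem 2 | $1-\alpha/4$ per block | $8/\sqrt\alpha$ |

**Sharpness.** Given $P$, let $\alpha$ be the largest constant for which (1) holds. By compactness, some unit vector $x$ attains equality. For all $u$ and $v$, Hölder's inequality gives
$$1-\|x-u-v\|_2\leqslant\langle x,u\rangle+\langle Px,Pv\rangle\leqslant\sqrt{\alpha N}\,\big(\|u\|_\infty+\|Pv\|_\infty\big).$$
Thus no convergent algorithm can improve the second bound in (5) by more than a factor of $8$. This also shows that a hypothesis of the form (1) is necessary.

### 4.4 Random Signs

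Theorem 1 is applied to random sign sets, for which [2] quotes (1) from the literature. The next statement makes that application self-contained. It plays no part in the proofs of Theorems 1 and 2.

**Proposition 2.** *Let $L=\lceil\log_2(10N^3)\rceil$ and $B=24K^2L$. For independent uniform signs, with probability at least $1-1/N$, the operator $P=U_{\mathcal E,\Phi}$ satisfies (1) with $\alpha_0=1/(2B\log B)$.*

The proof is in Appendix C. We have $4/\alpha_0\leqslant8B^2=O(K^4\log^2N)$ and $\log\log N\geqslant\log\log3>0$. Hence $\alpha_0/4\geqslant\beta(N)$ for all $N\geqslant3$ and all $K$, once the absolute constant $c_3$ is large enough. Then also $8/\sqrt{\alpha_0}\leqslant4/\sqrt{\beta(N)}\leqslant4/\beta(N)$.

By Theorem 2, all but a fraction $1/N$ of the sign sets therefore satisfy (2), simultaneously for all $\|x\|_2\leqslant1$ and all $k$. For the DCT, the same sign sets give
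$$\|u_k\|_\infty+\|Pv_k\|_\infty=O\Big(\sqrt{\log N\,\log\log N\,/\,N}\Big).$$

## 5 Conclusion

The two-sided estimate (4) accounts for both the convergence of the alternating algorithm and the size of its factors. Fixing the order of the updates costs only a constant factor in the guaranteed number of steps. The worst-case $\ell_\infty$ bound is within a constant factor of the best that any method can achieve.

**Limitations.** Our results concern the decomposition before rounding. They do not address the four-peak distributions or the model accuracy reported in [2]. Proposition 2 is of asymptotic interest: at $N=4096$ its constant is still below the trivial value $\alpha=1/N$.

**Future work.** By the sharpness argument, improving the order of the $\ell_\infty$ bound for the DCT is equivalent to improving the order of $\alpha$ in (1). We have not determined that order.

## Appendix A. Proof of Proposition 1

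Let $d_1,\dots,d_4$ be the step lengths in the block, and let $\rho$ be the residual entering step 3. By (3), $\|r_t\|_1=\sqrt N d_1$ and $\|P\rho\|_1=\sqrt N d_3$. Since $P$ is orthogonal,
$$\|Pr_t\|_1\leqslant\sqrt N\,\|r_t-\rho\|_2+\|P\rho\|_1\leqslant\sqrt N\,(d_1+d_2+d_3).$$
So $\|r_t\|_1$ and $\|Pr_t\|_1$ are both at most $\sqrt N s_t$, and (1) gives $\sqrt\alpha\,\|r_t\|_2\leqslant s_t$.

By (3) and orthogonality, step $j$ lowers the squared norm of the residual by $d_j^2$. The Cauchy–Schwarz inequality therefore gives
$$s_t^2\leqslant4\,(d_1^2+d_2^2+d_3^2+d_4^2)=4\big(\|r_t\|_2^2-\|r_{t+1}\|_2^2\big).\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

The outer terms of (4) give $\|r_{t+1}\|_2^2\leqslant(1-\alpha/4)\|r_t\|_2^2$, which proves the first bound.

By (4) and the inequality $a^2-b^2\leqslant2a(a-b)$,
$$\sqrt\alpha\,\|r_t\|_2\,s_t\leqslant s_t^2\leqslant8\|r_t\|_2\big(\|r_t\|_2-\|r_{t+1}\|_2\big).$$
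Hence $s_t\leqslant8(\|r_t\|_2-\|r_{t+1}\|_2)/\sqrt\alpha$, where both sides vanish if $r_t=0$. By (3), a step of length $d$ changes just one of $u$ and $Pv$, by a vector of infinity norm $d/\sqrt N$. Summing over the steps and telescoping,
$$\|u_k\|_\infty+\|Pv_k\|_\infty\leqslant\frac1{\sqrt N}\sum_{t<k}s_t\leqslant\frac{8\,(\|x\|_2-\|r_k\|_2)}{\sqrt{\alpha N}}\leqslant\frac8{\sqrt{\alpha N}}.\qquad\blacksquare$$

## Appendix C. Proof of Proposition 2

Let $A$ be the matrix with rows $\sqrt N\phi_j/K$. Its entries lie in $[-1,1]$. With $e_1,\dots,e_N$ the standard basis, define
$$F(\lambda)=\log\Big(\frac1{2N}\sum_{i=1}^N\sum_{\sigma=\pm1}\exp\langle\lambda,\sigma Ae_i\rangle\Big),\qquad\lambda\in\mathbb R^N.$$
Then $F(0)=0$ and $\nabla F(0)=0$. The derivatives $\partial_jF$ and $\partial_j^2F$ are the mean and variance of $\sigma A_{ji}$ under weights proportional to the summands. Thus $|\partial_jF|\leqslant1$ and $\partial_j^2F\leqslant1$.

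**Step 1: the good event.** Let $\Lambda_m$ be the set of sums of $m$ vectors of the form $he_j$ with $h\in\frac1N\mathbb Z\cap[-2,2]$. Then $|\Lambda_m|\leqslant(5N^2)^m$.

For $1\leqslant m<N/L$ and $\lambda\in\Lambda_m$, let $J(m,\lambda)$ consist of the $mL+1$ indices $j$ with the largest $|\partial_jF(\lambda)|$, with ties broken by index. These sets do not depend on the signs. The probability that the signs are constant on at least one of them is at most
$$\sum_{m\geqslant1}(5N^2)^m\,2^{-mL}\leqslant\sum_{m\geqslant1}(2N)^{-m}\leqslant\frac1N.$$
From now on, assume that both signs occur on every $J(m,\lambda)$.

**Step 2: approximating the coefficients.** Fix $x$ with $\|x\|_1=1$, and put
$$y=Ax,\qquad D=2N\|x\|_2^2\geqslant2,\qquad G(\lambda)=\langle\lambda,y\rangle-F(\lambda).$$
In $F$, keep only the terms with $x_i\neq0$ and $\sigma=\operatorname{sign}(x_i)$. Two applications of Jensen's inequality with weights $|x_i|$ give
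$$F(\lambda)\geqslant\sum_{x_i\neq0}|x_i|\log\frac{\exp\langle\lambda,\operatorname{sign}(x_i)Ae_i\rangle}{2N|x_i|}\geqslant\langle\lambda,y\rangle-\log D.$$
So $G\leqslant\log D$ everywhere, while $G(0)=0$.

Start from $\lambda_0=0$. Given $\lambda_m$, put $\delta_m=\|y-\nabla F(\lambda_m)\|_\infty\leqslant2$. Choose $j$ so that $\gamma=\partial_jG(\lambda_m)$ has $|\gamma|=\delta_m$. Round $\gamma$ to a nearest $h\in\frac1N\mathbb Z$, and set $\lambda_{m+1}=\lambda_m+he_j\in\Lambda_{m+1}$. Since $\partial_j^2G\geqslant-1$,
$$G(\lambda_{m+1})-G(\lambda_m)\geqslant\gamma h-\frac{h^2}2=\frac{\gamma^2-(\gamma-h)^2}2\geqslant\frac{\delta_m^2}2-\frac1{8N^2}.$$
Summing over $0\leqslant m<N$ yields
$$\sum_{m<N}\delta_m^2\leqslant2\log D+\frac1{4N}\leqslant3\log D. \tag{6}$$

**Step 3: eigenvectors of $P$.** Suppose in addition that $Px=\pm x$, so that $y_j=0$ whenever $\varepsilon_j=\mp1$. Let $1\leqslant m<N/L$. By Step 1, $y$ vanishes at some index $j\in J(m,\lambda_m)$, and at that index $|\partial_jF(\lambda_m)|\leqslant\delta_m$. By the definition of $J$, every index $i\notin J(m,\lambda_m)$ then has $|\partial_iF(\lambda_m)|\leqslant\delta_m$, and hence $|y_i|\leqslant2\delta_m$.

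Since $y_j=0$, at most $mL$ coordinates of $y$ exceed $2\delta_m$ in absolute value. This also holds for $m=0$, because $\delta_0=\|y\|_\infty$. Sort the coordinates by decreasing absolute value and cut them into consecutive groups of $L$, numbered from $0$, the last possibly shorter. The entries of group $m$ are at most $2\delta_m$ in absolute value, so (6) gives
$$\frac D{2K^2}=\|y\|_2^2\leqslant4L\sum_{m<N}\delta_m^2\leqslant12L\log D.$$
Thus $D\leqslant B\log D$. As $\log D\leqslant\sqrt D$, we get $D\leqslant B^2$, and therefore $D\leqslant2B\log B$. By homogeneity,
$$N\|x\|_2^2\leqslant B\log B\,\|x\|_1^2\qquad\text{whenever }Px=\pm x. \tag{7}$$

**Step 4: arbitrary vectors.** Any $z$ is the sum of the orthogonal vectors $z_\pm=(z\pm Pz)/2$. They satisfy $Pz_\pm=\pm z_\pm$ and $\|z_\pm\|_1\leqslant\max(\|z\|_1,\|Pz\|_1)$. Adding (7) for $z_+$ and $z_-$ gives
$$N\|z\|_2^2\leqslant2B\log B\,\max\big(\|z\|_1,\|Pz\|_1\big)^2,$$
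which is (1) with $\alpha=\alpha_0$. $\blacksquare$
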